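# Tukey's Conjecture for Many Correlated Means at Small Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey conjectured in 1953 that the critical value for the range of independent normal variables is valid for all standardized pairwise differences of normal estimators, whatever their covariance matrix. We prove that there is an absolute constant $\alpha_0>0$ such that, at each level $\alpha\le\alpha_0$, the conjecture with known variance holds for every covariance matrix once the number of means exceeds a bound depending only on $\alpha$. The inequality has no error term. As an application, a recent kurtosis test for high-dimensional elliptical distributions can be calibrated at these levels without a bootstrap.

## 1. Introduction

Let $Z=(Z_1,\dots,Z_k)$ be a centered normal vector with $d_{ij}^2=\operatorname{var}(Z_i-Z_j)>0$ for $i\ne j$. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and define $q_{k,\alpha}$ by $\mathbb P\{\max_{i,j\le k}(\xi_i-\xi_j)\le\sqrt2\,q_{k,\alpha}\}=1-\alpha$. The simultaneous intervals of Tukey (1953) and Kramer (1957) rest on the conjecture that
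$$
\mathbb P\big(|Z_i-Z_j|\le q_{k,\alpha}d_{ij}\ \text{for all }i,j\big)\ge1-\alpha. \tag{1}
$$

Hayter (1984) proved (1) for independent coordinates. Hayter (1989) extended this to variances $d_{ij}^2$ that are sums of one positive term for $i$ and one for $j$. Brown (1984) proved it for three arbitrarily correlated means. Seo, Mano and Fujikoshi (1994) and Seo and Nishiyama (2008) treat three and four mean vectors. The general bounds of Bonferroni and Šidák (1967) become vacuous at $q_{k,\alpha}$ as $k$ grows, because the individual error probabilities add up to order $\sqrt{\log k}$. Mulgund (2026) settled a related extremal problem for the largest coordinate, which does not cover pairwise differences.

The question has recently appeared in high dimensions. Wu, Yang, Deng and Guo (2026) test ellipticity through the largest difference between $p$ marginal kurtoses. Their Gaussian approximation is a maximum of pairwise differences with an unknown and essentially unrestricted covariance, and they calibrate it by a corrected multiplier bootstrap. Inequality (1) would make uncorrelated data least favorable.

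We prove (1) for all covariance matrices when $\alpha$ is below an absolute constant and $k$ is large. To our knowledge, no published result gives the exact inequality for arbitrary covariance with more than four means. We do not prove the whole conjecture: the bounds on $\alpha$ and $k$ are not computed, and the variance is taken as known.

Equality holds in (1) when all $d_{ij}$ coincide, so no limit theorem can establish it. Every error must be small relative to the distance from that case, even if only one $d_{ij}$ is changed. Moreover, an arbitrary covariance may involve many scales and tight clusters. We first show that a suitably chosen counterexample is nearly balanced at every index. We then deform it to the balanced case along a path on which the faces of the acceptance region are almost centrally symmetric.

Section 2 states the main result. Section 3 describes an extremal counterexample, and Section 4 shows that it cannot exist. Section 5 discusses what remains open. Appendices A–F contain the proofs of the intermediate results.

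*Notations.* An ordered pair $e=(i,j)$, $i\ne j$, is identified with the vector having entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. We write $Q[x]=x^\top Qx$ and $\bar\Phi=1-\Phi$. The density of a set $S$ of indices is $\delta_S=|S|/k$, and $\operatorname{avg}$ is an average over distinct indices. Except in Corollary 2.1, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. The main result and its application to testing ellipticity

**Theorem 2.1.** *There is an absolute constant $\alpha_0>0$ with the following property. For every $\alpha_1\in(0,\alpha_0]$ there is $k_0$ such that (1) holds for all $k\ge k_0$, all $\alpha\in[\alpha_1,\alpha_0]$ and every centered normal vector with all $d_{ij}>0$.*

Let $T_n=\sqrt n\max_{j,l}|\hat\kappa_j-\hat\kappa_l|$, where $\hat\kappa_1,\dots,\hat\kappa_p$ are the sample kurtoses of $n$ centered observations. Put
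$$
\epsilon_{n,p}=\{\log^{11}(2pn)/n\}^{1/6}+\{\log^7(2pn)/\sqrt n\}^{1/3}.
$$

**Corollary 2.1.** *Fix $\alpha\le\alpha_0$. Under the elliptical null hypothesis and Conditions (A.1)–(A.3) of Wu et al. (2026),*
$$
\mathbb P\big(T_n>\sqrt{48}\,q_{p,\alpha}\big)\le\alpha+C\epsilon_{n,p}+o(p^{-3/4}\log p).
$$

*Proof.* Their Theorem 2.1 and its proof show that $T_n$ is within $C\epsilon_{n,p}$, in Kolmogorov distance, of $\max|Z_j-Z_l|$. Here $d_{jl}^2=48(1-r_{jl}^4)+o(p^{-3/4})$ is bounded away from zero, and the $r_{jl}$ are the correlations of the data. Theorem 2.1 above gives level $\alpha$ at a threshold $\{\sqrt{48}+o(p^{-3/4})\}q_{p,\alpha}$. By the anti-concentration inequality of Nazarov (2003), removing the $o(p^{-3/4})$ term costs $o(p^{-3/4}\log p)$. $\square$

**Remark.** The proof of Theorem 2.1 has three steps. First, a counterexample is selected so that its errors cross every partition of the indices. Second, Ehrhard's inequality shows that almost all correlations at each index are then of order $1/\log k$. Third, an interpolation produces a gain of order $\varepsilon^3$ and a loss of order $\varepsilon^4$, up to smaller factors, times the same squared distance from balance. The parameter $\varepsilon$ tends to zero with $\alpha$.

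## 3. Structure of an extremal counterexample

Write $Z_i=\langle g,a_i\rangle$, where $g$ is standard normal in a Euclidean space. By continuity we may assume that the points $a_i$ are affinely independent. For $e=(i,j)$ let
$$
u_e=(a_i-a_j)/d_{ij},\qquad U_e=\langle g,u_e\rangle,\qquad M=\max_eU_e .
$$
For a threshold $q=\sqrt2\,b$ define
$$
\varepsilon=k\bar\Phi(b),\qquad \psi=-\log\mathbb P(M\le q),\qquad \nu(e)=\mathbb P(U_e=M>q)/\psi .
$$
The measure $\nu$ is symmetric and has mass at most one. Mills' ratio gives $e^{-b^2/2}\asymp b\varepsilon/k$ and $\bar\Phi(q)\asymp b\varepsilon^2/k^2$.

**Proposition 3.1.** *Suppose that Theorem 2.1 fails for a sufficiently small $\alpha_0$. Then there are a number $\varepsilon_*>0$, which tends to zero with $\alpha_0$, and a sequence of configurations with $k,b\to\infty$, such that*
$$
\mathbb P(M\le q)<\mathbb P\{\max_{i,j\le k}(\xi_i-\xi_j)\le2b\}, \tag{2}
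$$
$$
b^{-3}\le\varepsilon\le2\varepsilon_*,\qquad \max(\varepsilon^2,\varepsilon_*^{1/2}\varepsilon^{3/2})\le\psi\le1, \tag{3}
$$
$$
\nu(S\times S)\le2\delta_S^{3/2},\qquad \nu(S\times S^c)\ge c\,\delta_S\qquad\text{whenever }\delta_S\le1/2. \tag{4}
$$

From now on we work along this sequence, and $o(1)$ is uniform in all indices and parameters. Note that $\nu(e)\le Cb/k^2$, and that the pairs at any one index have mass at least $c/k$.

Let $G$ be the Gram matrix of the points, and put
$$
v_i=G_{ii}-1,\qquad \omega_{ij}=b^2G_{ij},\qquad \eta_{ij}=|\omega_{ij}|+b^2|v_iv_j|\qquad(i\ne j).
$$
Translating or rescaling the points does not change $M$.

**Proposition 3.2.** *The number $\varepsilon$ stays bounded away from zero. Let $L=\log^4(1/\varepsilon)$. After a translation and a rescaling, $G$ is positive definite, $\sum_iv_i=0$, $\sum_{j\ne i}G_{ij}=-v_i$, and*
$$
\operatorname{avg}_j e^{|\omega_{ij}|/L}\le2,\qquad b|v_i|\le C\log L\qquad\text{for every }i. \tag{5}
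$$

## 4. An interpolation and its monotonicity

### 4.1. The path

Let $W=\{2\operatorname{diag}(v_i^2)-vv^\top\}/16$. For $0\le\lambda\le1$ define
$$
V=\lambda G+(1-\lambda)(I-2\lambda W),\qquad A=I+\lambda\{(G-I)/2-W\}.
$$
Let $Z\sim N(0,V)$ and
$$
P(\lambda)=\mathbb P\big(e^\top Z\le bA[e]\text{ for all }e\big).
$$
Then $P(0)$ is the right side of (2). We have $V\succeq(1-\lambda)I/2$, and $b^2|A_{ij}|$ and $b^2|V_{ij}|$ are at most $\lambda\eta_{ij}$. Direct calculation gives
$$
\lambda\dot V=2V-2A,\qquad \lambda\dot A=A-I,\qquad 2A-V=I-2\lambda^2W. \tag{6}
$$
With $\bar v=(v_i+v_j)/2$, it also gives
$$
A[e]^2-2V[e]=\lambda^2(G_{ij}+\bar v^2/4)(G_{ij}+\bar v^2/4-2\bar v)=O\{\lambda^2Lb^{-3}(\omega_{ij}^2+b^2\bar v^2)\}. \tag{7}
$$

Fix $e=(i,j)$. Let $p_e$ be the density of $e^\top Z$ at $bA[e]$, and let $F_e$ be the face of the acceptance region on which $e^\top z=bA[e]$. Its hyperplane contains the points
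$$
o=bA[e]\,Ve/V[e],\qquad m=bAe .
$$
The point $o$ is the conditional mean of $Z$. Put $\beta=m-o$, and let $\mathbb P_\tau$ be the conditional law of $Z$ on the hyperplane, translated by $\tau\beta$.

By (6), $A[e]=1+V[e]/2+o(1)$. Unit vectors satisfy $|x-y|^2+|x-z|^2-|y-z|^2\ge-1$, so the numbers $A[e]$ obey the strict triangle inequality. The constraints of $F_e$ that involve $i$ or $j$ therefore reduce to those of the pairs $(l,j)$ and $(i,l)$. They form the box
$$
B_e=\{|z_l-m_l-s/b|\le\rho_l\ \text{for all } l\ne i,j\},
$$
where
$$
s=b(z_i-m_i),\qquad \rho_l=b(A_{ll}-A_{il}-A_{jl}+A_{ij}).
$$
This box is symmetric about $m$. The symmetric part $F_e^\circ=F_e\cap(2m-F_e)$ of the face is obtained by adding, for each pair $f$ disjoint from $e$, the *mirror constraint*
$$
f^\top z\le bA[f]+2bf^\top Ae,\qquad\text{that is,}\qquad (e+f)^\top z\le bA[e+f]. \tag{8}
$$
Let $h_e(\tau)=\mathbb P_\tau(F_e^\circ)$. By Anderson (1955) and Prékopa (1973), $h_e$ is log-concave and is largest at $\tau=1$. Hence every term of
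$$
\Gamma(\lambda)=\sum_{e:\,\eta_e\le b^{3/2}}\frac{p_e}{b}\,h_e'(0)
$$
is nonnegative.

**Remark.** The constraints (8) belong to a Voronoi cell of a lattice. The construction is suggested by the classical central symmetry of the facets of such cells. Regev and Stephens-Davidowitz (2016) study their Gaussian measure for a different purpose.

### 4.2. Loss and gain

Let $\lambda_0=L^{-3}$ and $T=L^{C_0}$, where $C_0$ is a large absolute constant. We write $K$ for quantities $\exp(L^C)$. The constants $C$ do not depend on $C_0$, and $\alpha_0$ is chosen after $C_0$. The distance from balance is measured by
$$
\Delta=\operatorname{avg}\omega_{ij}^2+b^2\operatorname{avg}v_i^2,\qquad
\mathcal R=\operatorname{avg}e^{\lambda_0|\omega_{ij}|/4}1\{|\omega_{ij}|\ge T\}.
$$

**Proposition 4.1.** *For $0<\lambda<1$,*
$$
\lambda P'(\lambda)\ge\Gamma(\lambda)-\frac{\lambda}{\sqrt{1-\lambda}}\big(\varepsilon^{7/2}\Delta+KT^C\mathcal R\big).
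$$
*Moreover, $\mathbb P(M\le q)\ge P(1)-o(1)\Delta-K\mathcal R$.*

**Proposition 4.2.**

*(a) If $1/(4T)\le\lambda\le1/(2T)$, then $\Gamma(\lambda)\ge\varepsilon^3T^{-C}\Delta-K\mathcal R$.*

*(b) If $\lambda_0/2\le\lambda\le\lambda_0$, then $\Gamma(\lambda)\ge K^{-1}e^{\lambda_0T/10}\mathcal R$.*

*Proof of Theorem 2.1.* Integrating against $d\lambda/\lambda$ gives
$$
\mathbb P(M\le q)-P(0)\ge\{\varepsilon^3T^{-C}-2\varepsilon^{7/2}-o(1)\}\Delta+\{K^{-1}e^{\lambda_0T/10}-KT^C\}\mathcal R .
$$
The second coefficient is positive when $C_0$ is large. The first is then positive when $\alpha_0$ is small, because $T$ is a power of $\log(1/\varepsilon)$. This contradicts (2). $\square$

## 5. Discussion

Theorem 2.1 shows that, at each small level, a counterexample to (1) can exist for only finitely many $k$. The restriction on the level comes mainly from the mirror constraints. Their effect has the same order in $\Delta$ as the gain, and it is dominated only because it carries more powers of $\varepsilon$.

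Small $k$, general levels and the studentized version remain open. The studentized version averages over all thresholds, so it does not follow exactly from a result on an interval of levels.

## Appendix A: Three Gaussian lemmas

**Lemma A.1.** *Let $X$ be a maximum of finitely many affine functions of a normal vector, and let $\Lambda\ge1$. Suppose that $\mathbb P(X>0)\ge e^{-\Lambda}$ and $\mathbb P(X>x)\le e^{\Lambda-x/2}$ for $x\ge0$. Then $\mathbb P(X\le-x)\le e^{-cx^2/\Lambda}$ for $x\ge C\Lambda$.*

*Proof.* By Ehrhard (1983), $\Phi^{-1}\{\mathbb P(X\le x)\}$ is concave. It is at most $\sqrt{2\Lambda}$ at $0$ and at least $2\sqrt{2\Lambda}$ at $18\Lambda$. On the negative axis it lies below the line through these two bounds. $\square$

Paouris and Valettas (2018) use Ehrhard's inequality for lower deviations in a similar way.

The *weight* of a wall $X_l=t_l$ of a polyhedron $\{X_l\le t_l\text{ for all }l\}$ is the density of $X_l$ at $t_l$ times the conditional probability of the other constraints. Coinciding walls are counted once. The next argument is due to Nazarov (2003).

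**Lemma A.2.** *For at most $k^2$ jointly normal variables with variances in $[\sigma^2,9]$, the total weight of the walls is at most*
$$
Cb\sigma^{-1}\{\mathbb P(X_l\le t_l+3/b\text{ for all }l)+e^{-b^2}\}.
$$

*Proof.* Use standard normal coordinates. Hyperplanes farther than $3b$ from the origin contribute at most $k^2\phi(3b)/\sigma$. On each other facet, erect the outward prism of height $1/b$. These prisms are disjoint and lie in the relaxed polyhedron. The density changes by a bounded factor along their height. $\square$

**Lemma A.3.** *Let $\Pi$ be an orthogonal projection of rank at most four, with $|\Pi a_l|\le\delta$ for $l\in S$. Then*
$$
\mathbb P\big(\langle g,a_l\rangle\le t_l,\ l\in S\mid\Pi g=x\big)\le2\,\mathbb P\big(\langle g,a_l\rangle\le t_l+\delta(|x|+3),\ l\in S\big).
$$

*Proof.* Resample $\Pi g$. Its norm is at most $3$ with probability at least $1/2$. $\square$

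## Appendix B: Proof of Proposition 3.1

Take counterexamples with $n\to\infty$ points and levels converging in $[\alpha_1,\alpha_0]$. Let $\psi_0(t)=-\log\mathbb P\{\max_{i,j\le t}(\xi_i-\xi_j)\le2b\}$. The limit law of the range (Gumbel, 1947) shows that $n\bar\Phi(b)$ tends to some $\varepsilon_*>0$, and that
$$
\psi_0(xn)\to\Psi(x\varepsilon_*),\qquad \Psi(x)=-\log\{2xK_1(2x)\},
$$
where $K_1$ is the modified Bessel function. As $x\to0$, we have $\Psi(x)\sim2x^2\log(1/x)$ and $x\Psi'(x)/\Psi(x)\to2$.

We claim that
$$
\psi_0(t)\le(t/n)^{3/2}\psi_0(n),\qquad 1\le t\le n. \tag{9}
$$
The formula $e^{-\psi_0(t)}=t\int\phi(y)\{\Phi(y+2b)-\Phi(y)\}^{t-1}dy$ shows that $\psi_0(t)+\log t$ is concave in real $t$. The derivatives therefore converge as well. This proves (9) for $t\ge\delta n$, for any fixed $\delta>0$.

For smaller $t$, put $x=t\bar\Phi(b)$ and $y=b^{-1}\log(1/x)$. Then
$$
1-e^{-\psi_0(t)}\le2t\bar\Phi(b+y)+t^2\,\mathbb P(\xi_1-\xi_2>2b,\ |\xi_1+\xi_2|\le2y)\le Cx^2\log(1/x).
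$$
This completes the proof of (9) when $\delta$ is small.

Keep $b$ fixed, and let $\psi^*(t)$ be the supremum of $\psi$ over configurations of $t$ points. Let $n_1\le n$ be the first integer with $\psi^*(n_1)>\psi_0(n)$. By Šidák's inequality, adding one point increases $\psi^*$ by at most $Cn\bar\Phi(q)=o(1)$. Hence $\psi^*(n_1)\le1$.

Choose $k\le n_1$ to maximize $\psi^*(k)/k^{3/2}$. Then choose a configuration of $k$ points with
$$
\psi>(k/n)^{3/2}\psi_0(n),\qquad \psi\ge\{1-1/(10k)\}\psi^*(k).
$$
Now (9) gives (2). The bounds in (3) follow from $\psi_0(n)\ge4\varepsilon_*^2$ and the union bound $\psi\le Cb\varepsilon^2$.

By the choice of $k$, $\psi^*(|S|)\le\delta_S^{3/2}\psi^*(k)$, which gives the first part of (4). Adding the slabs of $S$ to those of $S^c$ is covered by the Gaussian correlation inequality (Royen, 2014). So the probability that no pair within $S$ or within $S^c$ exceeds $q$ is at least
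$$
\exp\big[-\{\delta_S^{3/2}+(1-\delta_S)^{3/2}\}\psi^*(k)\big]\ge e^{-\psi+c\delta_S\psi}.
$$
If this happens and $M>q$, the maximizing pair crosses the partition. This gives the second part of (4). $\square$

## Appendix C: Lemmas for Proposition 3.2

**Lemma C.1.** *Suppose that $|f(i)-f(j)|\le1$ outside a set of pairs of mass $\zeta$, where $\zeta$ is small. Then $f$ is within $C\log\log(1/\zeta)$ of its median outside a set of density $C\zeta$.*

*Proof.* Let $S_t=\{f>\operatorname{med}f+t\}$ have density $\delta_t$. A good pair crosses at most one of the cuts $S_{t+1},\dots,S_{t+r}$, and if it crosses one, it lies in $S_t\times S_t$. By (4), $cr\delta_{t+r}\le2\delta_t^{3/2}+r\zeta$. For a suitable constant $r$ this reads $\delta_{t+r}\le\delta_t^{3/2}/2+C\zeta$. Iterate, and repeat for $-f$. $\square$

With $\bar a$ the centroid, define the seminorm
$$
\|x\|_*=\inf\{t>0:\ \operatorname{avg}_l\exp(b^2|\langle x,a_l-\bar a\rangle|/t)\le2\}.
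$$

**Lemma C.2.** *Let $B\ge N$, with $N$ larger than an absolute constant. Suppose that $\nu(\{i\}\times S)\le N\delta_S^{1/2}/k$ for all $i$ and $S$. Let $H$ be a symmetric set of pairs whose complement has mass at most $N^{-5}/k$ at each index. Suppose that each $e\in H$ satisfies $d_e\le D$ and*
$$
\nu\{f:\ b^2|\langle u_e,u_f\rangle|\ge x\}\le Be^{-cx},\qquad x\ge0. \tag{10}
$$
*Then the graph $H$ has diameter at most $C\log\log N$, and $\|a_i-\bar a\|_*\le CD^2\log^3B$ for every $i$.*

*Proof.* Every index sends mass at least $c/k$ along $H$ into any set of density $1-CN^{-4}$. Apply Lemma C.1 to the graph distance from a fixed index, truncated at $k$. That index and every other index have a neighbor in the resulting set. This bounds the diameter.

For $e\in H$, let $y(l)=b^2\langle u_e,a_l\rangle/D$. By (10), its increments are at most $C\log B$ outside mass $N^{-4}$. So $y$ is within $C\log^2B$ of its median on a set of density $1-CN^{-4}$. An index at which the deviation exceeds this bound by $x$ sends mass $c/k$ into that set along pairs counted in (10). Such indices have density at most $CBe^{-cx}$. Hence $\|u_e\|_*\le CD\log^2B$. Sum along paths in $H$ and average over their endpoints. $\square$

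For a variable $L$ with $\log(1/\varepsilon)\le L\le(\log b)^C$, consider the condition
$$
(\mathrm R_L)\qquad \operatorname{avg}_je^{|\omega_{ij}|/L}\le2\quad\text{and}\quad b|v_i|\le L\quad\text{for every }i.
$$

**Lemma C.3.** *Assume $(\mathrm R_L)$, and let $Z\sim N(0,V)$ with $0\le\lambda\le1$.*

*(a) If $\delta_S\ge1/2$ and $x\ge0$, then*
$$
\mathbb P(Z_l\le bA_{ll}-x/b\text{ for all }l\in S)\le2e^{-x^2/L^C}.
$$
*For $\lambda=1$, the bound on $v_i$ is needed only on a set of density $1-b^{-9}$ containing $S$.*

*(b) Let $|J|\le4$, $V_J\succeq I/2$, $\delta_S\ge3/4$, $0\le r\le b^{7/4}$ and $|z_J|\le C(b+|y|)$. Then*
$$
\mathbb P\big(|Z_l-y|\le bA_{ll}+r/b\text{ for all }l\in S\mid Z_J=z_J\big)\le Ce^{-(b|y|-r)_+^2/L^C}.
$$

*Proof.* Put $\sigma_l=|a_l|$ and $Y_l=\langle g,a_l\rangle/\sigma_l$. Outside probability $2\varepsilon^4$, all $|Y_l|\le b+3L/b$. On that event, $U_{(i,j)}>q$ forces both $Y_i$ and $-Y_j$ to lie within $C(L+|\omega_{ij}|)/b$ of $b$, because
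$$
qd_{ij}\ge b(\sigma_i+\sigma_j)-C|\omega_{ij}|/b .
$$
The probability of this is at most $C\varepsilon^2(L+|\omega_{ij}|)/k^2$. For $|\omega_{ij}|\le b$, use the bounded conditional density of $Y_i+Y_j$ given $U_{(i,j)}$. Otherwise use $\bar\Phi(q)$.

Pairs with $|\omega_{ij}|>L^2$ therefore have arbitrarily small mass, as do pairs meeting a set of density $b^{-9}$. Applying (4) to a subset of $S$ gives
$$
\mathbb P\big(\max_SY_l>b-CL^2/b\big)\ge c\varepsilon^2 .
$$

For general $\lambda$, put $t_l^2=1-\lambda v_l^2/4$ and write
$$
Z_l=\sqrt\lambda\,\sigma_lY_l+\sqrt{1-\lambda}\,\big(t_l\xi_l+\sqrt{\lambda/8}\,v_l\xi_0\big). \tag{11}
$$
Restrict to $|\xi_0|\le1$. A union of independent events has at least half the probability of any union of events with the same individual probabilities. At the cost of a factor two, we may thus replace $(\xi_l)$ by an independent copy of $Y$. A rotation of the two copies turns their contribution into
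$$
\{\lambda\sigma_l+(1-\lambda)t_l\}Y_l'+\sqrt{\lambda(1-\lambda)}\,(\sigma_l-t_l)Y_l'',
$$
with $Y'$ and $Y''$ again independent copies of $Y$. The first coefficient is $A_{ll}+O(L^2/b^2)$. At the index maximizing $Y'$, the second term is nonnegative with probability at least $1/2$.

Hence $X=b\max_S(Z_l-bA_{ll})+CL^2$ is positive with probability at least $c\varepsilon^2$. The union bound gives $\mathbb P(X>x)\le e^{CL^2-x/2}$. Lemma A.1 proves (a).

For (b), discard the indices $l$ with $\eta_{jl}>L^3$ for some $j\in J$. Apply Lemma A.3, and then (a) to $Z$ or $-Z$ according to the sign of $y$. $\square$

## Appendix D: Proof of Proposition 3.2

Steps 1–3 establish $(\mathrm R_L)$ with $L=(\log b)^C$. Step 4 improves this bound.

**Step 1: near orthogonality.** Suppose that $\nu(e)\ge b^{-12}k^{-2}$. Then $\mathbb P(M=z\mid U_e=z)\ge b^{-C}$ for some $z\in[q,q+C\log b/b]$.

Let $E=\{f:b^2\langle u_e,u_f\rangle\ge x\}$. Resample $U_e$ and require the new value to be negative. Every $U_f$ with $f\in E$ then decreases by at least $x/b$. Hence
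$$
b^{-C}\le2\,\mathbb P\big\{\max_EU_f\le q+(C\log b-x)/b\big\}.
$$
Also $\mathbb P(\max_EU_f>q)\ge\psi\nu(E)$ and $\mathbb P(M>q+y/b)\le Cbe^{-y}$. Lemma A.1, with $\Lambda=\log[b^2/\{\psi\nu(E)\}]$, gives $x\le C\Lambda$. This is (10) with $B=b^C$.

**Step 2: a common scale.** Let $\varrho_i$ be the radius of the smallest ball about $a_i$ containing at least $kb^{-20}$ points. Pairs with $d_{ij}<\varrho_i$ will not need separate treatment. Random sampling gives a set of at most $b^{23}$ landmark points meeting all these balls.

If $d_{ij}>2\varrho_i$, some landmark $l$ satisfies $\langle u_{(i,j)},u_{(l,j)}\rangle\ge\sqrt3/2$. Given $U_{(i,j)}>q$, we then have $U_{(l,j)}>0.8q$ outside probability $e^{-cb^2}$. For fixed $j$, all such pairs together have mass at most
$$
\{b^{23}\bar\Phi(0.8q)+k\bar\Phi(q)e^{-cb^2}\}/\psi\le e^{-cb^2}/k .
$$
Since $\varrho_j\le\varrho_i+d_{ij}$, the remaining pairs satisfy $\varrho_j\le3\varrho_i$. Apply Lemma C.1 to $\log_3\varrho_i$. After rescaling, $1/D\le\varrho_i\le D$ outside density $Cb^{-20}$, where $D=(\log b)^C$.

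Lemma C.2 now applies with $N=b^2$ and $H=\{e:\nu(e)\ge b^{-12}k^{-2},\ d_e\le2D\}$. Put the origin at $\bar a$. Both $\sigma_i=|a_i|$ and $\|a_i\|_*$ are then at most $(\log b)^C$ for every $i$. The lower bound on $\varrho_i$ shows that $\sigma_i\ge1/(2D)$ outside density $Cb^{-20}$.

In Step 3 we ignore pairs with $|\omega_{ij}|>(\log b)^C$. They have mass at most $Cb^{-19}/k$ at each index.

**Step 3: equal norms.** Suppose that $\sigma_i\ge1/(2D)$ and $\sigma_i\ge(1+b^{-1}\log b)\sigma_j$. The correlation of $U_{(i,j)}$ and $Y_i$ is then at least $1/\sqrt2+c\log b/b$. Thus
$$
\mathbb P(Y_i\le b+1\mid U_{(i,j)}=z)\le e^{-c\log^2b},\qquad z\ge q. \tag{12}
$$
For fixed $i$, these pairs have mass at most $\{\bar\Phi(b+1)+k\bar\Phi(q)e^{-c\log^2b}\}/\psi\le b^{-20}/k$.

Lemma C.1 and another rescaling give $|\sigma_i-1|\le b^{-1}\log^2b$ on a set $S_0$ of density $1-Cb^{-19}$. Every index sends mass $c/k$ into $S_0$. Hence $\sigma_i\le1+3b^{-1}\log^2b$ for all $i$.

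Suppose that $\sigma_i<1-3b^{-1}\log^2b$. Take $j\in S_0$, and condition on $U_{(j,i)}=z\in[q,q+b^{-1/2}]$. By (12), $Y_j>b+1$ outside probability $e^{-c\log^2b}$. If also $M=z$, then $Y_l\ge-b+1/2$ for all $l\in S_0$ with $|\omega_{il}|+|\omega_{jl}|\le(\log b)^C$. By Lemmas A.3 and C.3(a), this has probability at most $e^{-b}$. Larger values of $z$ have relative probability at most $e^{-\sqrt b}$. So $i$ sends mass $o(1/k)$ into $S_0$, a contradiction.

Rescale so that the mean of $|a_i-\bar a|^2$ is $1-1/k$. Move the origin a distance $k^{-1/2}$ from $\bar a$, orthogonally to the affine hull. This gives the normalizations in Proposition 3.2, and $(\mathrm R_L)$ holds with $L=(\log b)^C$.

**Step 4: removing the dependence on $b$.** Let $L\ge\log(1/\varepsilon)$ now be the smallest number for which $(\mathrm R_L)$ holds. Take $\lambda=1$ and $\eta_e\le b$, and condition on $U_e=z=q+x/b$ with $0\le x\le b$.

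The variable $y=Z_i-bA_{ii}$ has variance $1/2+o(1)$ and mean $b(v_i-v_j)/4+O(1)$. The event $M=z$ implies the event in Lemma C.3(b), with $J=\{i,j\}$ and $r=C(L^3+x+\eta_e)$. Integrating over $y$ gives
$$
\mathbb P(M=z\mid U_e=z)\le Cb^{-1}(L^C+x+\eta_e)\,e^{-cb^2(v_i-v_j)^2}. \tag{13}
$$
Without its last factor, this bound is trivial when $\eta_e>b$ or $x>b$. For $N=L^C$ it follows that
$$
\nu(\{i\}\times S)\le N\delta_S^{1/2}/k,\qquad \mathbb P(M>q+x/b)\le N\varepsilon^2e^{-x/2}. \tag{14}
$$

Let $H=\{e:\nu(e)\ge N^{-6}k^{-2},\ \eta_e\le L^3\}$. Its complement has mass at most $N^{-5}/k$ at each index. By (13), $b|v_i-v_j|\le C\sqrt{\log N}$ on $H$.

For $e\in H$, at least half of $\nu(e)$ comes from $x\le C\log N$ and $b|y|\le L^C$. That region has probability at most $L^C\varepsilon^2/k^2$. At one of its points, therefore, $\mathbb P(M=z\mid Z_i,Z_j)\ge N^{-C}$.

Repeat Step 1 at this point, resampling both $Z_i$ and $Z_j$, and use (14) for the upper tail. The additional coordinate of $g$, orthogonal to $u_e$, has value $O(L)$. Replacing it by a bounded value changes $U_f$ by $o(1/b)$, unless $f$ meets $e$ or has an endpoint $l$ with $\eta_{il}+\eta_{jl}>\sqrt b$. For all other pairs $f$ we obtain (10) with $B=(N/\varepsilon)^C$.

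The exceptional pairs have mass at most $e^{-b^{1/3}}$, and Step 1 also applies to them. They contribute at most $\min(e^{-b^{1/3}},b^Ce^{-cx})\le e^{-cx/2}$ to (10).

Lemma C.2 and $\sum v_i=0$ now give $b|v_i|\le C\log L$ and, by minimality, $L\le C\log^3(L/\varepsilon)$. Hence $L\le\log^4(1/\varepsilon)$, which proves (5). Finally, (3) and (14) give $\varepsilon_*^{1/2}\le\varepsilon^{1/2}\log^C(1/\varepsilon)$. So $\varepsilon$ is bounded away from zero. $\square$

## Appendix E: Proof of Proposition 4.1

The numbers $L$, $T$ and $K$ now stay bounded along the sequence. For a set $J$ of at most four indices, let $\eta_J$ be the sum of $\eta$ over its pairs. Call $J$ *wild* if $\eta_J>b^{3/2}$. If $J$ is not wild, then $V_J=I+o(1)$. Separating the sets in which some $\eta$ exceeds $2T$ gives
$$
\operatorname{avg}_J\eta_J^2(1+\eta_J)^Ce^{C\eta_J/T}\le T^C\Delta+K\mathcal R. \tag{15}
$$

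**Step 1: the derivative.** The density $\varphi$ of $Z$ satisfies $\dot\varphi=\frac12\operatorname{div}(\dot V\nabla\varphi)$. Put $H_e(\tau)=\mathbb P_\tau(F_e)$. The divergence theorem and (6) give
$$
\begin{aligned}
\lambda P'(\lambda)&=\sum_ep_e\,\mathbb E_0\big[1_{F_e}\{b(A[e]-2)-e^\top(V-A)V^{-1}Z\}\big]\\
&=\sum_e\frac{p_e}{b}\Big\{H_e'(0)+b^2\,\frac{A[e]^2-2V[e]}{V[e]}\,H_e(0)\Big\}.
\end{aligned} \tag{16}
$$
Here we used $m^\top V^{-1}Z=b^2A[e]^2/V[e]+\beta^\top V^{-1}(Z-o)$ on the hyperplane.

Let $n$ have entries $\pm1$ on $J$ and $0$ elsewhere. By (5) and (6),
$$
z_J^\top V_J^{-1}z_J\ge2b\,n^\top z-b^2V[n]\ge b^2|J|-C\log^2L-2b\,(bA[n]-n^\top z). \tag{17}
$$
In particular $p_e/V[e]\le Kb^2/k^2$. When $V[e]<1/10$, this follows instead from $A[e]\ge0.9$.

If $e$ is wild, then $|f^\top\beta|\le C\lambda b/V[e]$ for every $f$. By Lemma A.2 and (7), its term in (16) has absolute value at most $K\lambda b^3k^{-2}(1-\lambda)^{-1/2}$. The sum of these terms is covered by $\mathcal R$. Assume from now on that $e$ is not wild.

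**Step 2: localization.** Let $J\supseteq\{i,j\}$ be as in Lemma C.3(b). Given $Z_J$, the probability of the box, even when relaxed by $3/b$, is at most
$$
\pi(s)=C\exp\{-(|s|-C\lambda\eta_e)_+^2/L^C\}. \tag{18}
$$
The variable $s$ has density at most $C/b$. Thus $H_e(0)\le L^C(1+\eta_e)/b$. By (7), the second terms in (16) total $o(1)\lambda(\Delta+\mathcal R)$.

Let $w_{e,f}$ be the weight under $\mathbb P_0$ of the wall $f$ of $F_e$. Lemma A.2 and (18) give
$$
\frac{p_e}{b^2}\sum_{f\text{ a wall of }B_e}w_{e,f}\le\frac{K(1+\eta_e)}{k^2\sqrt{1-\lambda}} . \tag{19}
$$
For wild $e$, (19) follows from Lemma A.2 alone. Note also that $p_ew_{e,f}=p_fw_{f,e}$.

**Step 3: the asymmetric part of a face.** It remains to bound $H_e'(0)-h_e'(0)$ from below. Write
$$
\beta=t\operatorname{cov}_0(Z,Z_i)+\gamma,\qquad \gamma_i=\gamma_j=0 .
$$
Then $|\beta_i|+|t|\le C\lambda L$, and $\gamma_l=m_l-\mathbb E(Z_l\mid Z_i=m_i,Z_j=m_j)$. Since $A[e]/V[e]=1+o(1)$, (6) gives
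$$
\begin{gathered}
b|\gamma_l|\le C\lambda(\eta_{il}+\eta_{jl}),\\
b\gamma_l=-b^2(A_{il}-A_{jl})+o(1)\lambda(\eta_{il}+\eta_{jl})+O(\lambda\log^2L).
\end{gathered} \tag{20}
$$
Translation along $\gamma$ changes the probability of a polyhedron at the rate $-\sum_f(f^\top\gamma)w_f$, summed over its walls. The negative part of $H_e'(0)-h_e'(0)$ is therefore bounded by the sum of four quantities:

1. $|t|\,\mathbb E_0\big(|Z_i-o_i|;\ F_e\setminus F_e^\circ\big)$.
2. The weights of the mirror walls, multiplied by $|f^\top\gamma|$.
3. The weights of the walls $f$ disjoint from $e$ with $f^\top\gamma>0$, multiplied by $f^\top\gamma$.
4. The same products for the walls of the box, restricted to their parts outside $F_e^\circ$.

Call $l$ *tame* if $\eta_{il}+\eta_{jl}\le C_1T$, where $C_1$ is a large constant. Step 5 treats the box walls of indices that are not tame. Step 4 treats everything else.

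**Step 4: four coordinates near the boundary.** Let $f=(l,l')$ be disjoint from $e$, with $f^\top Ae<0$ or $f^\top\gamma>0$. Put $J=\{i,j,l,l'\}$ and
$$
E_f=\{z\in F_e:\ f^\top z\ge bA[f]+2b\min(0,f^\top Ae)\}.
$$
These sets cover $F_e\setminus F_e^\circ$ and contain the walls in items 2 and 3. By (20), and by (17) with $n=e+f$, every point of $E_f$ satisfies
$$
\exp(-z_J^\top V_J^{-1}z_J/2)\le(b\varepsilon/k)^4\exp\{C\log^2L+o(1)\eta_J\}. \tag{21}
$$

Suppose that $J$ is not wild. On $E_f$, the variable $f^\top z$ lies in an interval of length $C\lambda\eta_J/b$. So does $z_l-z_j$, by the constraints $(l,j)$ and $(i,l')$. Use these two variables and $s/b$ as coordinates, and apply (18). This gives
$$
\frac{p_e}{b}\,\mathbb P_0(E_f)\le Q_J:=\frac{\varepsilon^4}{k^4}\,(\lambda\eta_J)^2(1+\eta_J)\exp\{C\log^2L+o(1)\eta_J\}.
$$
After multiplication by $p_e/b$, the quantities of Step 3 are bounded as follows.

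- For item 1, $|t(Z_i-o_i)|\le L^C(1+|s|)$. This gives $L^C(1+\eta_J)Q_J$.
- On a wall involving only indices of $J$, one interval of length $C\lambda\eta_J/b$ disappears. By (20), the factor coming from $\gamma$ restores it. This gives $CQ_J$.
- For the box walls of tame indices outside $J$, apply Lemma A.2 conditionally on $Z_J$, and then (18). Since $|\gamma_p|\le CT/b$ for such an index $p$, this gives $CT(1-\lambda)^{-1/2}Q_J$. The term $e^{-b^2}$ of that lemma is harmless, because the normal density effectively confines $s$ to $|s|\le b^3$.

Suppose that $J$ is wild. In standard normal coordinates, a convex set at distance $r$ from the origin has probability at most $e^{-r^2/2}$. Apply this within the hyperplane, or within a wall, and use (21). All conditional variances involved are at least $(1-\lambda)/2$. With Lemma A.2, the same contributions are at most
$$
K\lambda b^Ck^{-4}e^{o(1)\eta_J}(1-\lambda)^{-1/2}.
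$$

Sum over $e$ and $f$, and use (15). The total is at most
$$
\lambda(1-\lambda)^{-1/2}\big\{\varepsilon^4e^{C\log^2L}T^C\Delta+KT^C\mathcal R\big\}.
$$
The coefficient of $\Delta$ is less than $\varepsilon^{7/2}/2$ when $\alpha_0$ is small.

**Step 5: indices that are not tame.** Here we use the whole weight of the wall. By symmetry, consider $f=(l,j)$ with $\gamma_l>0$. Let $C_2$ be a large constant, chosen before $C_1$.

If $\eta_{il}\le C_2(\eta_e+\eta_f)$, charge the wall to whichever of the faces $e$ and $f$ has the larger $\eta$. That value is at least $2T$. By (19) and (20), the total is at most $K\lambda(1-\lambda)^{-1/2}\mathcal R$.

Otherwise, (20) and $\gamma_l>0$ force $\omega_{il}<0$. Given $(Z_i,Z_j)$, the wall then exceeds the mean of $Z_l$ by
$$
\rho_l+\gamma_l+O(|s|/b)\ge bA_{ll}+(\lambda\eta_{il}/2-C|s|)/b .
$$
The conditional density of $Z_l$ at the wall is thus at most
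$$
Kbk^{-1}(1-\lambda)^{-1/2}e^{C|s|-\lambda\eta_{il}/3}.
$$
If $\{i,j,l\}$ is not wild, multiply by (18) and integrate over $s$. The resulting factor $Ke^{C\lambda\eta_e}$ is cancelled, apart from $K$, by $e^{-\lambda\eta_{il}/3}$.

If it is wild, use the density bound for $|s|\le C\lambda\eta_e+b^{5/4}$. This costs a further factor $e^{Cb^{5/4}}=e^{o(1)\eta_{il}}$. For larger $|s|$, Lemma A.2 and (18) bound the conditional weight by $Cbe^{-b^2}(1-\lambda)^{-1/2}$.

In both cases, the contribution to (16) is at most $K\lambda(1-\lambda)^{-1/2}k^{-3}\eta_{il}e^{o(1)\eta_{il}}$. The sum is again covered by $\mathcal R$. This proves the first assertion.

**Step 6: the endpoint.** At $\lambda=1$, the difference $P(1)-\mathbb P(M\le q)$ is at most the sum over $e$ of the probability that $Z$ lies in the acceptance region of $P(1)$ and
$$
b\sqrt{2G[e]}<e^\top Z\le bA[e].
$$
Pairs with $\eta_e>b$ contribute at most $\bar\Phi(q)$ each, and at most $K\mathcal R$ in total.

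For the other pairs, (7) bounds the length of the interval both by $CLb^{-2}(\omega_{ij}^2+b^2\bar v^2)$ and by $CL/b$. The density on it is at most $Cb^2/k^2$. Lemma C.3(b) bounds the conditional probability of acceptance by $L^C(1+\eta_e)/b$. The sum is $o(1)(\Delta+\mathcal R)$. $\square$

## Appendix F: Proof of Proposition 4.2

Let $\lambda\le\lambda_0$. We keep only the terms of $\Gamma$ with $\lambda\eta_e\le1$. For these, (7) gives $p_e\asymp b^2\varepsilon^2/k^2$. Also $\mathbb P_\tau(|s|\le1)\asymp1/b$ for $0\le\tau\le1$. The bound (18) holds under every such $\mathbb P_\tau$, because $|\beta_l|\le L^C/b$ for most $l$.

**Step 1: preliminary estimates.** Let $J\supseteq\{i,j\}$ have at most four elements. Under $\mathbb P_\tau$, condition on a value of $Z_J$ of size at most $Cb$. For $p\notin J$, put
$$
x_p=1+\lambda\sum_{l\in J}\eta_{lp},\qquad x_{pp'}=x_p+x_{p'}+\lambda\eta_{pp'}.
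$$
All covariance matrices of boundedly many coordinates are $I+O(\lambda)$. By normal regression, $Z_p$ has conditional mean $O(x_p/b)$. The conditional covariance of $(Z_p,Z_{p'})$ differs from $\operatorname{diag}(A_{pp}^2,A_{p'p'}^2)$ by $O(x_{pp'}/b^2)$. For a large constant $C_3$, it follows that
$$
\begin{aligned}
\mathbb P_\tau\big(|Z_p|>bA_{pp}-C_3x_p/b\mid Z_J\big)&\le(\varepsilon/k)\,e^{Cx_p},\\
\mathbb P_\tau\big(|Z_r|>bA_{rr}-C_3x_{pp'}/b\text{ for }r=p,p'\mid Z_J\big)&\le(\varepsilon/k)^2e^{Cx_{pp'}}.
\end{aligned} \tag{22}
$$
The same bounds hold for the densities at such points, with $b\varepsilon/k$ in place of $\varepsilon/k$. By (5) and Hölder's inequality, the exponentials have bounded averages.

With conditional probability $1-C\varepsilon$, none of the events in (22) occurs. We then call the coordinates outside $J$ *quiet*. If $|s|\le1$, quiet coordinates satisfy their box constraints and all constraints of $F_e^\circ$ among themselves.

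Thus $h_e(0)\ge c/b$, while (18) gives $\mathbb P_\tau(B_e)\le L^C/b$. By log-concavity,
$$
h_e'(0)\ge h_e(0)\log\frac{h_e(1)}{h_e(0)}\ge L^{-C}\{h_e(1)-h_e(0)\}. \tag{23}
$$

Next let $f$ be disjoint from $e$, and let $J$ consist of their four indices. On $B_e\cap\{f^\top z>bA[f]\}$, two coordinates are confined to intervals of length $C\lambda\eta_J/b$, as in Appendix E. Under $\mathbb P_1$, the argument for (17) bounds the density there by $C\exp(-b^2+b^2f^\top Ae)$. With (18), we obtain
$$
\mathbb P_1\big(B_e,\ f^\top Z>bA[f]\big)\le\frac{L^C\varepsilon^2}{bk^2}\,(\lambda\eta_J)^2\exp(b^2f^\top Ae). \tag{24}
$$
Since $\mathbb P_1$ is symmetric about $m$, the reflected constraint is violated with the same probability.

**Step 2: proof of (b).** Let
$$
O=\{l:\ |\omega_{il}|\ge\max(T,10|\omega_{jl}|)\}.
$$
Let $F'$ be $F_e^\circ$ with all constraints involving $O$ removed. It is convex and symmetric about $m$. Anderson's inequality gives
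$$
h_e(1)-h_e(0)\ge\mathbb P_0(F'\setminus F_e^\circ)-\mathbb P_1(F'\setminus F_e^\circ).
$$

Under $\mathbb P_1$ and given $s$, an index $l\in O$ violates its box constraint with probability at most $C(\varepsilon/k)\exp(0.6\lambda|\omega_{il}|+C|s|)$. Multiply by (18), conditioning also on $Z_l$, and integrate. Values $|Z_l|>C(b+|s|/b)$ have probability at most $e^{-b^2}$. Use (24) for the other constraints involving $O$. This yields
$$
\mathbb P_1(F'\setminus F_e^\circ)\le\frac{K}{bk}\sum_{l\in O}e^{0.7\lambda|\omega_{il}|}.
$$

For the lower bound, take $l\in O$, and let $\varsigma$ be the sign of $\omega_{il}$. At least half of all indices $l'$ lie outside $O$ and satisfy $\lambda(\eta_{il'}+\eta_{jl'}+\eta_{ll'})\le1$. Let $C_4$ be a large constant, with $C_3$ larger still. Consider the event that $|s|\le1$,
$$
b(\varsigma Z_l-bA_{ll})\in[3C_4,3C_4+1],\qquad b(\varsigma Z_{l'}+bA_{l'l'})\in[C_4,C_4+1],
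$$
and all remaining coordinates are quiet. These events are disjoint for different $(l,l')$. They lie in $F'$ and violate the constraint between $l$ and $l'$.

Under $\mathbb P_0$, the conditional mean of $\varsigma Z_l$ is at least $0.85\lambda|\omega_{il}|/b$. Its conditional variance is $V_{ll}-O(\lambda^2\omega_{il}^2/b^4)$. Each event therefore has probability at least $c\varepsilon^2b^{-1}k^{-2}e^{0.8\lambda|\omega_{il}|}$. When $C_0$ is large, we conclude that
$$
h_e(1)-h_e(0)\ge\frac1{bk}\sum_{l\in O}e^{0.7\lambda|\omega_{il}|}.
$$
Every pair $(i,l)$ with $|\omega_{il}|\ge T$ is counted for at least half of the indices $j$. Now (23) proves (b).

**Step 3: curvature for the box.** Let $1/(4T)\le\lambda\le1/(2T)$. Call a set of indices *regular* if all its values of $\eta$ are at most $2T$. Fix a regular pair $e$, and put $\delta_l=\beta_l-\beta_i$.

In (11), integrate out the independent variables $\xi_l$, $l\ne i,j$. This gives
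$$
\mathbb P_\tau(B_e)=\mathbb E\prod_l\Pi_l(y_l),\qquad
\Pi_l(y)=\mathbb P\big(|\sqrt{1-\lambda}\,t_l\xi_l+y|\le\rho_l\big).
$$
Here $y_l=\langle g',n_l-n_0\rangle-(1-\tau)\delta_l$ for a standard normal $g'$. The vector $n_0$ represents the centered $Z_i$. The Gram matrix of the $n_l$ is dominated by the covariance $D$ of the remaining terms of (11), which satisfies $D_{ll}\le C$ and $|D_{ll'}|\le\lambda\eta_{ll'}/b^2$.

Let $\theta_l(y)$ be the density of $\sqrt{1-\lambda}\,t_l\xi_l+y$ at $\rho_l$. Define $\mu_l=cb\,\theta_l(y_l)/\Pi_l(y_l)$ if $\{i,j,l\}$ is regular, $|s|\le1$ and $|y_l|\le\rho_l/2$. Otherwise put $\mu_l=0$. Direct differentiation gives
$$
0\le\mu_l\le-(\log\Pi_l)''(y_l),\qquad \mu_l\le e^{-cb^2}.
$$

Brascamp and Lieb (1976, Theorem 4.2) show that the Hessian of the negative logarithm of a marginal dominates the mean Schur complement of the joint Hessian. In our setting this reads
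$$
-\mathbb P_\tau(B_e)\,\partial_\tau^2\log\mathbb P_\tau(B_e)\ge
\mathbb E\Big[\prod_l\Pi_l(y_l)\ \inf_x\Big\{|x|^2+\sum_l\mu_l\big(\delta_l-\langle x,n_l-n_0\rangle\big)^2\Big\}\Big].
$$
Put $Q^2=\sum_{l,l'}\mu_l\mu_{l'}D_{ll'}^2$, so that $\sum_l\mu_l\langle x,n_l\rangle^2\le Q|x|^2$. The infimum is at least
$$
\frac{c}{1+Q}\inf_{t}\Big\{t^2+\sum_l\mu_l(\delta_l-t)^2\Big\}
=\frac{c}{1+Q}\cdot\frac{\sum_l\mu_l\delta_l^2+\frac12\sum_{l,l'}\mu_l\mu_{l'}(\delta_l-\delta_{l'})^2}{1+\sum_l\mu_l}.
$$

A factor $\mu_l\Pi_l$ places coordinate $l$ on its upper wall and multiplies by $cb$. For regular $\{i,j,l,l'\}$ and $|s|\le1$, the joint density at the two walls is at least $c(b\varepsilon/k)^2$. Condition on these coordinates. The density form of (22) gives
$$
\mathbb E\sum_p\mu_p\le C\varepsilon b^2,\qquad \mathbb EQ^2\le C .
$$
With probability at least $1/2$, both quantities are within a constant multiple of these bounds, the other coordinates are quiet, and $|y_l|\le\rho_l/2$, $|y_{l'}|\le\rho_{l'}/2$. The same holds with a single index $l$.

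The function $\log\mathbb P_\tau(B_e)$ has derivative zero at $\tau=1$. Integrate twice, and use $c/b\le\mathbb P_\tau(B_e)\le L^C/b$. We obtain
$$
\mathbb P_1(B_e)-\mathbb P_0(B_e)\ge\frac{L^{-C}}{b}\operatorname{avg}_{l,l'}\Big[\{\delta_l^2+\varepsilon b^2(\delta_l-\delta_{l'})^2\}\,1\{\{i,j,l,l'\}\text{ regular}\}\Big]. \tag{25}
$$

**Step 4: proof of (a).** On regular sets, the definitions of $m$ and $o$ give
$$
\begin{aligned}
\delta_l&=\tfrac14\lambda b(v_i-v_j)\{1+o(1)\}+O\{\lambda(\eta_{il}+\eta_{jl})/b\},\\
b(\delta_l-\delta_{l'})&=-\tfrac12\lambda(\omega_{il}-\omega_{jl}-\omega_{il'}+\omega_{jl'})\{1+o(1)\}+O(\lambda Lb|v_i-v_j|).
\end{aligned}
$$
We have $\sum_iv_i=0$, and the row means of $\omega$ are $O(b^2|v_i|/k)$. Hence
$$
\begin{gathered}
\operatorname{avg}(v_i-v_j)^2\ge2\operatorname{avg}v_i^2,\\
\operatorname{avg}(\omega_{il}-\omega_{jl}-\omega_{il'}+\omega_{jl'})^2\ge4\operatorname{avg}\omega_{ij}^2-o(1)\Delta .
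\end{gathered}
$$
After the first inequality is multiplied by $b^2$, omitting the sets that are not regular costs at most $K\mathcal R$ in each. Since $\varepsilon L^2$ is small, the average in (25), averaged also over $e$, is at least $c\varepsilon\lambda^2\Delta-K\mathcal R$.

Finally,
$$
h_e(1)-h_e(0)\ge\mathbb P_1(B_e)-\mathbb P_0(B_e)-\mathbb P_1(B_e\setminus F_e^\circ).
$$
By (24) and (15), the last probability has average at most $(\varepsilon^2T^C\Delta+K\mathcal R)/b$. Combining this with (23), (25) and $p_e\asymp b^2\varepsilon^2/k^2$ gives
$$
\Gamma(\lambda)\ge(\varepsilon^3T^{-C}-\varepsilon^4T^C)\Delta-K\mathcal R .
$$
This proves (a) when $\alpha_0$ is small. $\square$
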